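\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sm}{\mathcal{S}'}
\newcommand{\Sc}{\mathcal{S}''}
\newcommand{\hyp}{\mathfrak{h}}
\newcommand{\pic}[1]{{\ttfamily\begin{tabular}{@{}l@{}}#1\end{tabular}}}

\title{Passes, collisions, and repairs:\\ failures of Gromov's Link Condition in gridworlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burns \& Tang showed that, in a planar gridworld containing only agents, their modified state complex can fail Gromov's Link Condition only where two agents are a knight move or a two-step bishop move apart. They left open which cycles should be filled in when there are also objects to push and pull. We answer this for cube complexes built on the state graph. Exactly one new kind of square can be added without losing braiding: a \emph{pass}, in which two agents send an object back and forth. We then classify all empty simplices in all links, with or without passes, for rooms of any shape and any dimension $d\ge2$. They have dimension at most $2d-1$, and this is sharp. For agent-only gridworlds we also ask whether the failures can be \emph{repaired}, by embedding the complex in a non-positively curved cube complex. For planar rooms with at least two agents and five floor cells, this is possible exactly when the room avoids one seven-cell shape. For rectangles with both sides at least three, either the complex is already non-positively curved, or every cubical map from it to a non-positively curved cube complex is constant.
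\end{abstract}

\section{Introduction}

A graph of states records what a system can do next, but not which actions it can perform at the same time. The \emph{state complexes} of Abrams, Ghrist \& Peterson \cite{AG,GP} add this information by attaching a cube for each set of independent actions. These complexes always satisfy Gromov's Link Condition, and so are non-positively curved (NPC).

Burns \& Tang \cite{BT} adapted the construction to gridworlds. To make the topology reflect the braiding of agents, they filled in each $4$--cycle traced by a lone agent around a $2\times2$ block. This can create positive curvature. Their main theorem \cite[Theorem 5.2]{BT} concerns planar gridworlds without objects. It says that a link which is not flag has an empty triangle or tetrahedron, and that two agents must then be a knight move or a two-step bishop move apart. For gridworlds with objects, they left open even the choice of which further cycles to fill.

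Our main contribution is to remove both restrictions. We determine the largest cube complex on the state graph which preserves braiding (Theorem~\ref{thm:fill}); it contains one new kind of square. We then give an exact list of the empty simplices in its links, and in those of the Burns--Tang complex, allowing objects, walls, and any dimension $d\ge2$ (Theorem~\ref{thm:main}). In the plane, triangles and tetrahedra still suffice, but the knight and bishop moves become two of six possible offsets.

Our second contribution is global, and concerns agent-only gridworlds with at least two agents. One might hope to remove the positive curvature by adding more states and cubes. For planar rooms with at least five floor cells, we characterise when this can be done (Theorem~\ref{thm:house}). For rectangles with both sides at least three, it can never be done once there is a single failure (Theorem~\ref{thm:constant}). If the agents in such a rectangle are distinguishable and few enough to fit in one row, then a repair exists, but it must add every state in which agents collide (Theorem~\ref{thm:hull}).

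The closest other work concerns hard squares. For agents in a rectangle, the Burns--Tang complex is the unordered version of the cube complex of Alpert, Bauer, Kahle, MacPherson \& Spendlove \cite{ABKMS}. Its fundamental group is studied in \cite{AGK}, and its first homology is computed in \cite{PWZ}, where the threshold of three floor cells also appears. Those results concern the homotopy type, whereas ours concern the cubical structure. Likewise, braid groups on four or more strands are not virtually cocompactly cubulated \cite{Hae}, but our obstruction already applies to two agents, whose braid group is $\mathbb Z$. We borrow two ideas from configuration spaces of graphs: the lasso relation and its use in comparing particle exchanges \cite{HKRS,AM}, and \'Swi\k{a}tkowski's device of remembering only the order of particles along an edge \cite{Sw}.

\section{Gridworlds in any dimension}

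A \emph{room} is a finite set $R\subset\mathbb Z^d$ of \emph{cells}, where $d\ge2$, which is connected under the usual adjacency. Points outside $R$ are \emph{walls}. A \emph{state} labels each cell as an agent (\texttt{A}), an object (\texttt{O}), or floor (\texttt{.}). Agents and objects are called \emph{pieces}. A \emph{gridworld} consists of a room and all states with given numbers of agents and objects. We write $n$ for the number of agents and $k$ for the number of floor cells.

We use the generators of \cite{BT}, placed along any axis and in either direction:
\[
\textbf{Move: }\ \texttt{A.}\leftrightarrow\texttt{.A}
\qquad\qquad
\textbf{Push/Pull: }\ \texttt{AO.}\leftrightarrow\texttt{.AO}
\]
The two or three cells involved form the \emph{support}. A generator $g$ is \emph{admissible} at a state $s$ if $s$ shows one of its two patterns, and swapping the patterns then gives a state $g[s]$. At $s$, the support contains one agent, the \emph{actor}, and one floor cell, the \emph{target}. The \emph{state graph} has the states as vertices, and an edge from $s$ to each $g[s]$.

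\section{Playing catch}

Following the pieces around a cycle of the state graph permutes them. Call the cycle \emph{pure} if every piece returns to its own cell. A cycle which is not pure is a non-trivial braid, so it must not be filled in. The squares used in \cite{BT} are all pure, but objects allow another pure $4$--cycle:
\[
\texttt{AO.A}\ \longrightarrow\ \texttt{.AOA}\ \longrightarrow\ \texttt{A.OA}\ \longrightarrow\ \texttt{AOA.}\ \longrightarrow\ \texttt{AO.A}
\]
The left agent pushes the object and steps back, and then the right agent does the same. Everything happens in one line, so the braid is trivial. We call this cycle a \emph{pass}.

A \emph{routine} is any of the following:
\begin{itemize}
\item a \textbf{$j$--dance}, for $1\le j\le d$. Its support is a $j$--dimensional $2\times\dots\times2$ block of cells, and its $2^j$ local states have one agent and otherwise floor. Its dimension is $j$. A $1$--dance is a Move;
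\item a \textbf{Push/Pull}, of dimension $1$;
\item a \textbf{pass}, of dimension $2$, supported on four consecutive cells of a line.
\end{itemize}
The local states of a routine form a cube graph whose positive-dimensional faces are again routines. A routine is \emph{admissible} at $s$ if $s$ restricts to one of its local states. Admissible routines \emph{commute} if their supports are pairwise disjoint.

\begin{definition}[Completed state complex]
The \emph{completed state complex} $\Sc$ has one cube for each set of routines with pairwise disjoint supports, together with a labelling of the remaining cells. This cube is the product of the cubes of the routines. The \emph{modified state complex} $\Sm\subseteq\Sc$ consists of the cubes which have no pass as a factor.
\end{definition}

For $d=2$, the complex $\Sm$ is that of Burns \& Tang. Without objects, $\Sm=\Sc$. The next theorem shows that nothing has been left out.

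\begin{theorem}[Which cubes to fill]\label{thm:fill}
In any gridworld, a subgraph of the state graph is the $1$--skeleton of a cube of $\Sc$ if and only if it is a cube graph all of whose $4$--cycles are pure.
\end{theorem}

Thus $\Sc$ is the largest complex obtainable by filling in cube subgraphs without killing a non-trivial braid. The proof is in Appendix~\ref{app:fill}.

\section{Gromov's Link Condition with objects}

A finite-dimensional cube complex is NPC exactly when all its vertex links are flag simplicial complexes \cite{Gro}, \cite[II.5.20]{BH}. An \emph{empty simplex} is a set of at least three vertices which is not a simplex, although all its proper subsets are. A simplicial complex is flag exactly when it has no empty simplex.

The vertices of the link $lk(s)$ are the generators admissible at $s$. The \emph{corner} of a cube or routine at $s$ is its set of edges at $s$, and the corners of cubes are the simplices of $lk(s)$.

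The corner of a pass consists of a Move and a Push/Pull with the same target. Up to reflection, a pass is either \emph{inner} at $s$ (\texttt{A.OA}) or \emph{outer} at $s$ (\texttt{.AOA}). In an outer pass both generators have the same actor, and we call the other agent the \emph{partner}. The \emph{blind spot} of an outer pass is the partner's cell. The blind spot of a $j$--dance, $j\ge2$, is the cell diagonally opposite the agent.

\begin{theorem}[Classification of failures]\label{thm:main}
Let $s$ be a state of any gridworld. The empty simplices of $lk(s)$ in $\Sc$ are exactly the following sets, where all routines are admissible at $s$.
\begin{enumerate}
\item \textbf{Collision.} The union of the corners of a $j$--dance, $j\ge2$, and a second routine, whose supports meet exactly in the blind spot $c$ of the dance. The second routine is a generator with target $c$, or a dance with blind spot $c$.
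\item \textbf{Blocked dance.} A set of $j\ge3$ Moves of one agent along distinct axes, where the cell opposite the agent in the block they span is a wall or a piece, and the remaining $2^j-2$ cells are floor.
\item \textbf{Lost partner.} The union of the corners of an outer pass and a second routine, whose supports meet exactly in the blind spot $c$ of the pass. The second routine is a generator with its actor at $c$, or an outer pass with blind spot $c$.
\item \textbf{Distracted pass.} The union of the corners of an inner pass and a $2$--dance, where these corners share a Move.
\end{enumerate}
In $\Sm$, the empty simplices are exactly those of types 1 and 2.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $d=2$ without objects only type 1 can occur, and we recover the theorem of Burns \& Tang.

\begin{corollary}[Bounded foresight]\label{cor:foresight}
In $\Sm$ and $\Sc$, every empty simplex has dimension at most $2d-1$. It has at most two actors, at $\ell^1$--distance at most $2d$. Both bounds are attained, and every dimension from $2$ to $2d-1$ occurs.
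\end{corollary}

\begin{proof}
A corner of a routine has at most $d$ elements. In types 1 and 3, each actor is within distance $d$ of $c$. Type 2 has one actor, and in type 4 the actors are at distance $3$. For sharpness, place an $i$--dance and a $j$--dance in opposite orthants about a floor cell $c$, with each agent opposite $c$. If $i+j\ge3$, this gives an empty simplex of dimension $i+j-1$ with actors at distance $i+j$.
\end{proof}

\section{Can the damage be repaired?}

In this section there are no objects. A \emph{repair} of a cube complex is a finite-dimensional NPC cube complex containing it as a subcomplex. We allow a repair to have new vertices, to be infinite, and to change the topology.

A \emph{house} is a $2\times3$ block together with the cell adjoining the middle of one long side. We name its cells as follows:
\begin{equation}\label{eq:house}
\begin{matrix} &w& \\ x&c&u\\ z&y&z'\end{matrix}
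\end{equation}

\begin{theorem}[Repairs in the plane]\label{thm:house}
Consider an agent-only gridworld in a room $R\subset\mathbb Z^2$. If $R$ contains no house, then $\Sm$ has a repair. If $R$ contains a house, $n\ge2$, and $k\ge5$, then $\Sm$ has no repair.
\end{theorem}

In open rooms much more is true. A \emph{cubical map} sends each cube onto a cube by a coordinate projection followed by an isometry, so it may collapse edges. A \emph{domino} is a pair of adjacent cells. Call a room \emph{spacious} if every domino has connected complement and lies in a $3\times3$ or $2\times2\times2$ block of the room.

\begin{theorem}[Spacious rooms]\label{thm:constant}
For an agent-only gridworld in a spacious room with $n\ge2$ and $k\ge3$, every cubical map from $\Sm$ to a finite-dimensional NPC cube complex is constant.
\end{theorem}

The bound on $k$ is sharp: for $k\le2$ no $2$--dance is admissible, so $\Sm$ is itself NPC.

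Finally, suppose that the agents have names. Let $K$ be the cube complex whose vertices are the cells of $R$ and whose cubes are its $2\times\dots\times2$ blocks. The \emph{named complex} $X\subset K^n$ consists of the products of $n$ pairwise disjoint cubes of $K$, and it is an $n!$--fold cover of $\Sm$. The vertices of $K^n$ outside $X$ are the states in which agents collide. For a rectangular room, $K^n$ is a repair of $X$. It turns out to be forced.

\begin{theorem}[A repair adds every collision]\label{thm:hull}
Let $R$ be a $p\times q$ rectangle with $p,q\ge3$, no objects, and $2\le n\le p$. Every cubical map from $X$ to a finite-dimensional NPC cube complex extends uniquely to a cubical map on $K^n$. The universal cover of any connected repair of $X$ contains $K^n$ as a subcomplex.
\end{theorem}

The obstructions are proved in Appendix~\ref{app:obstruct}, the repairs are built in Appendix~\ref{app:build}, and Theorem~\ref{thm:hull} is proved in Appendix~\ref{app:hull}.

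\section{Examples and applications}

Table~\ref{tab:planar} spells out Theorem~\ref{thm:main} in the plane. The second row shows that the knight-or-bishop test misses failures once objects are present, even in $\Sm$. The last three rows show a second kind of danger, in which a joint action is spoiled because one participant does something else. In every row the actors are at most four steps apart.

\begin{table}[ht]
\centering
\caption{All planar failures. Offsets between the actors are given up to symmetry.}
\label{tab:planar}
\begin{tabular}{llll}
\toprule
Failure & Example & Offset & Empty simplex\\
\midrule
Dance meets a Move or pull & \pic{..A\\A.} & $(2,1)$ & triangle\\ \addlinespace
Dance meets a push & \pic{..OA\\A.} & $(3,1)$ & triangle\\ \addlinespace
Two dances meet & \pic{~.A\\...\\A.} & $(2,2)$ & tetrahedron\\ \addlinespace
Partner leaves & \pic{.AOA.} & $(2,0)$ & triangle\\ \addlinespace
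Two passes share a partner & \pic{.AOAOA.} & $(4,0)$ or $(2,2)$ & tetrahedron\\ \addlinespace
Distracted pass & \pic{..\\A.OA} & $(3,0)$ & triangle\\
\bottomrule
\end{tabular}
\end{table}

Our results settle the repair problem for agent-only boxes, in every dimension and at every density.

\begin{corollary}
Consider an agent-only gridworld in a box. If $n\le1$, or $k\le2$, or the box is a single line, then $\Sm$ is NPC. Otherwise $\Sm$ is not NPC, and:
\begin{itemize}
\item if the box is a $2\times p$ corridor, then $\Sm$ has a repair;
\item for every other box, all cubical maps from $\Sm$ to finite-dimensional NPC cube complexes are constant.
\end{itemize}
\end{corollary}

\begin{proof}
If $n\le1$, then $\Sm$ is a point or a box. If $k\le2$ or the box is a line, no $2$--dance is admissible, so there are no failures. Otherwise the box has at least five cells, and some state contains a collision between a $2$--dance and a Move.

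A corridor contains no house. The other boxes have two sides of length at least $3$, or three of length at least $2$, so each domino lies in a block of the required kind. The complement of a domino is a union of slabs normal to at least two different axes. Slabs normal to different axes meet, so the complement is connected. Hence these boxes are spacious.
\end{proof}

\begin{remark}
On the evidence of small rooms, it is suggested in \cite{BT} that most states satisfy the Link Condition. At a fixed density $\rho=n/pq\in(0,1)$ in a large agent-only $p\times q$ room, almost none do. Occupy the cells independently with probability $\rho$. Each of $\lfloor p/3\rfloor\lfloor q/2\rfloor$ disjoint blocks shows the first pattern of Table~\ref{tab:planar} with probability $\rho^2(1-\rho)^3$. There are exactly $n$ agents with probability at least $1/(pq+1)$. So the proportion of states with flag links is at most
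\[
(pq+1)\bigl(1-\rho^2(1-\rho)^3\bigr)^{\lfloor p/3\rfloor\lfloor q/2\rfloor}.
\]
\end{remark}

\section{Conclusions and future directions}

With objects, there is a canonical choice of cubes to fill in, and failures of the Link Condition remain local events involving at most two actors. In agent-only spacious rooms, these local failures cannot be removed by enlarging the complex.

Several questions remain. We have only filled in cubes, so longer cycles with trivial braid may survive in $\Sc$. Theorem~\ref{thm:house} leaves open rooms which contain a house but are not spacious, when $k=3$ or $4$. We have not determined the full range of densities for Theorem~\ref{thm:hull}, nor which gridworlds with objects have repairs.

\begin{thebibliography}{ABKMS23}
\small
\bibitem[AG04]{AG} A. Abrams and R. Ghrist, \emph{State complexes for metamorphic robots}, Int. J. Robotics Research 23 (2004), 811--826.
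\bibitem[ABKMS23]{ABKMS} H. Alpert, U. Bauer, M. Kahle, R. MacPherson, and K. Spendlove, \emph{Homology of configuration spaces of hard squares in a rectangle}, Algebr. Geom. Topol. 23 (2023); arXiv:2010.14480.
\bibitem[AKM21]{AKM} H. Alpert, M. Kahle, and R. MacPherson, \emph{Configuration spaces of disks in an infinite strip}, J. Appl. Comput. Topol. 5 (2021).
\bibitem[AGK25]{AGK} O. Alvarado-Gardu\~no, J. Gonz\'alez, and M. Kahle, \emph{A combinatorial genesis of the right-angled relations in Artin's classical braid groups}, arXiv:2504.12201.
\bibitem[AM20]{AM} B. H. An and T. Maci\k{a}\.zek, \emph{Geometric presentations of braid groups for particles on a graph}, arXiv:2006.15256.
\bibitem[BH99]{BH} M. Bridson and A. Haefliger, \emph{Metric spaces of non-positive curvature}, Springer, 1999.
\bibitem[BT23]{BT} T. F. Burns and R. Tang, \emph{Detecting danger in gridworlds using Gromov's Link Condition}, Trans. Mach. Learn. Res. (2023); arXiv:2201.06274.
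\bibitem[GP07]{GP} R. Ghrist and V. Peterson, \emph{The geometry and topology of reconfiguration}, Adv. Appl. Math. 38 (2007), 302--323.
\bibitem[Gro87]{Gro} M. Gromov, \emph{Hyperbolic groups}, Essays in Group Theory, Springer, 1987, 75--263.
\bibitem[Hae21]{Hae} T. Haettel, \emph{Virtually cocompactly cubulated Artin--Tits groups}, Int. Math. Res. Not. (2021).
\bibitem[HKRS14]{HKRS} J. M. Harrison, J. P. Keating, J. M. Robbins, and A. Sawicki, \emph{$n$-particle quantum statistics on graphs}, Comm. Math. Phys. 330 (2014); arXiv:1304.5781.
\bibitem[PWZ26]{PWZ} M. Pham, N. Wawrykow, and J. Zweiback, \emph{The first homology of square-section braid groups}, arXiv:2610.12633.
\bibitem[Sag14]{Sag} M. Sageev, \emph{CAT(0) cube complexes and groups}, Geometric Group Theory, IAS/Park City Math. Ser. 21, 2014.
\bibitem[Sw01]{Sw} J. \'Swi\k{a}tkowski, \emph{Estimates for homological dimension of configuration spaces of graphs}, Colloq. Math. 89 (2001), 69--79.
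\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Background on cube complexes}

Our cube complexes are finite-dimensional, and are formed by gluing unit cubes along isometries of faces. \emph{Parallelism} is the equivalence relation on edges generated by being opposite in a square. A cubical map which collapses an edge collapses all edges parallel to it.

Let $Y$ be connected and NPC. Its universal cover $\widetilde Y$ is a complete CAT(0) cube complex, and each parallel class of edges of $\widetilde Y$ crosses one \emph{hyperplane}. We use the following standard facts \cite{BH,Sag}.
\begin{itemize}
\item[(F1)] An isometry of $\widetilde Y$ with a bounded orbit has a fixed point. Hence a deck transformation with a bounded orbit is trivial.
\item[(F2)] A hyperplane cuts $\widetilde Y$ into two half-spaces, and never crosses two adjacent sides of a square. The edge distance between two vertices is the number of hyperplanes separating them.
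\item[(F3)] Choose one half-space for each hyperplane. If the chosen half-spaces meet pairwise, and all but finitely many contain a given vertex, then exactly one vertex lies in all of them. Any $2^r$ distinct vertices which agree on all but $r$ hyperplanes span an $r$--cube.
\end{itemize}

We also use that, in a connected set of cells without objects, any two arrangements of the same number of unnamed agents are joined by Moves. To see this, take a leaf of a spanning tree. Give it the desired label by moving the nearest agent or floor cell to it along the tree, then delete it and induct.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Say that two generators admissible at $s$ \emph{overlap} if their supports meet. This splits any set of such generators into \emph{components}. The corner of a routine has one component, and it determines the routine. Therefore:
\begin{quote}
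$(*)$ A set of generators is a simplex of $lk(s)$ if and only if its components are the corners of commuting admissible routines.
\end{quote}
In particular, a cube is determined by its corner at any one vertex, and $lk(s)$ is a simplicial complex.

Two overlapping generators which are adjacent in $lk(s)$ form either a \emph{dance pair} (two Moves with the same actor and different targets) or a \emph{pass pair} (a Move and a Push/Pull with the same target).

We also note the following, for a routine of dimension at least $2$. The supports of its proper faces through $s$ cover exactly its support minus its blind spot. An inner pass has no blind spot, and its whole support is covered.

\paragraph{The listed sets are empty simplices.}
In types 1 and 3, the two corners are the components, and their routines do not commute. Deleting any generator either removes a routine or replaces it by a face which avoids $c$. Now apply $(*)$. In type 2, the set has one component and is not the corner of an admissible dance, while each non-empty proper subset is. In type 4, write the corners of the pass and the dance as $\{g,h\}$ and $\{g,g'\}$. The support of $g'$ consists of the cell of the actor of $g$ and a cell off the line of the pass, so $g'$ commutes with $h$. The triple has one component and is not the corner of a routine.

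\paragraph{There are no others.}
Let $\sigma$ be an empty simplex. Its elements are pairwise adjacent in $lk(s)$.

Suppose first that $\sigma$ contains a pass pair $\{g,h\}$, with $g$ the Move, and a third generator $g'$ overlapping $g$ or $h$. If $g'$ had the same target as $g$ and $h$, it would form a pass pair with both. It would then be both a Move and a Push/Pull, which is absurd. So $\{g,g'\}$ is a dance pair, and $g'$ does not overlap $h$. The actor of $g$ therefore lies outside the support of $h$, and the pass is inner. Thus $\{g,g',h\}$ has type 4, and it equals $\sigma$ by minimality.

Otherwise, each component of $\sigma$ is a single generator, a pass pair, or a set of Moves of one agent along distinct axes. Suppose a component of the last kind is not the corner of an admissible dance. Then it is not a simplex, so it equals $\sigma$. All its non-empty proper subsets are corners of admissible dances, so the only obstructing cell is the one opposite the agent. This is type 2.

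In the remaining case, every component is the corner of an admissible routine. By $(*)$, two of these routines, $\rho_1$ and $\rho_2$, have a common cell $c$. By minimality, $\sigma$ is the union of their corners. If $\dim\rho_i\ge2$, then each proper face of $\rho_i$ through $s$ commutes with the other routine, so $c$ is the blind spot of $\rho_i$. Since $|\sigma|\ge3$, we may assume $\dim\rho_1\ge2$, and then $c$ is the only common cell.

If $\rho_1$ is a dance, then $c$ is floor, so $\rho_2$ is a generator with target $c$ or a dance with blind spot $c$. This is type 1. If $\rho_1$ is an outer pass, then $c$ holds an agent, so $\rho_2$ is a generator with its actor at $c$ or an outer pass with blind spot $c$. This is type 3.

The same proof applies to $\Sm$, where there are no pass pairs. \qed

\subsection{Proof of Theorem \ref{thm:fill}}\label{app:fill}

\begin{lemma}\label{lem:squares}
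Every pure $4$--cycle is a square of two commuting generators, a $2$--dance, or a pass.
\end{lemma}

\begin{proof}
Name the pieces. Each step moves an agent $a$ by one unit along some axis, together with an object $o$; we put $o=\varnothing$ for a Move. For each axis, form a directed bipartite graph with the agents on one side, and the objects and $\varnothing$ on the other. Record a step in the positive direction as an arrow $a\to o$, and a step in the negative direction as $o\to a$. By purity, in-degree equals out-degree at every piece, and hence also at $\varnothing$. So the four arrows form either two directed $2$--cycles or one directed $4$--cycle.

\emph{Two $2$--cycles.} Since the four states are distinct, the steps are $\alpha,\beta,\alpha^{-1},\beta^{-1}$ with $\beta\ne\alpha^{\pm1}$. Thus $\alpha$ and $\beta$ can be performed in either order.

Suppose $\alpha$ moves an agent $a$ and an object $o$. These are adjacent along the axis of $\alpha$, both before and after $\beta$. If $\beta$ moved just one of them, it would change the parity of their distance. If it moved both, it would equal $\alpha^{\pm1}$. So it moves neither. The same holds with $\alpha$ and $\beta$ exchanged.

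Hence either $\alpha$ and $\beta$ are perpendicular Moves of one agent, giving a $2$--dance, or they move disjoint sets of pieces. In the latter case their targets differ, because $\alpha$ fills its target and $\beta$ remains possible. So they commute.

\emph{One $4$--cycle.} Write it as $a\to o\to b\to o'\to a$, with $o\ne\varnothing$. The pieces involved lie on one line, and their order along it never changes. Each of $a$ and $b$ is adjacent to $o$ at some time, so $o$ is the only piece between them. If $o'$ were an object, the same would be true of $o'$. So $o'=\varnothing$.

After reversing the cycle and exchanging the names $a,b$ if necessary, we have $a<o<b$. Begin with the step in which $a$ pushes $o$, say from positions $0,1$ to $1,2$. The push by $b$ takes $o,b$ from $2,3$ to $1,2$, so it comes after $a$ has stepped back to $0$. The Move of $b$ starts at $2$, so it comes after $o$ has left that cell. This is a pass.
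\end{proof}

The squares of $\Sc$ are pure, which gives one direction of the theorem. Conversely, let $C$ be an $r$--cube graph with pure $4$--cycles. We induct on $r$, the case $r=2$ being the lemma. Let $r\ge3$, so that all proper faces of $C$ are cubes of $\Sc$. Let $\sigma$ be the corner of $C$ at a vertex $s$.

If $\sigma$ is a simplex, the cube it spans has the same facets at $s$ as $C$. It also has the same vertex opposite $s$, because a square of $\Sc$ is determined by one corner. So its $1$--skeleton is $C$. Otherwise $\sigma$ is an empty simplex, and we rule out each type in Theorem~\ref{thm:main}.

\emph{Types 1 and 3.} Let $\rho_1$ and $\rho_2$ be the first and second routines, and let $s'$ be the vertex opposite $s$ in the cube of $\rho_2$. Each generator in the corner of $\rho_1$ commutes with $\rho_2$, and together they span a proper face of $C$. So the face of $C$ at $s'$ parallel to $\rho_1$ has the same generators in its corner as $\rho_1$ has at $s$. Hence $\rho_1$ is admissible at $s'$. But on the support of $\rho_1$, the states $s$ and $s'$ differ exactly at $c$. This is impossible, since all local states of a routine have the same number of each label.

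\emph{Type 2.} Take $g\in\sigma$. The other edges of $C$ at $g[s]$ are the translates of the other Moves in $\sigma$. They must be the corner of an admissible dance. Its blind spot is the obstructing cell, which is not floor, a contradiction.

\emph{Type 4.} Let $g$ be the shared Move. At $g[s]$, the other two edges of $C$ are a pull along the line of the pass and a Move off that line, by the same actor. They overlap, but form neither a dance pair nor a pass pair. So they do not span a square, a contradiction. \qed

\subsection{Obstructions to repair}\label{app:obstruct}

From now on there are no objects. Give a Move the \emph{colour} $(i,t)$ if it changes the $i$th coordinate of an agent between $t$ and $t+1$. Parallel edges of $\Sm$ have the same colour, and we pull the colours back to $X$. Call an edge loop \emph{evasive} if, for each colour, it is freely homotopic to an edge loop which avoids that colour.

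\begin{lemma}\label{lem:evasive}
Let $Z$ be $\Sm$ or a component of $X$, let $\gamma$ be an evasive loop in $Z$, and let $f\colon Z\to Y$ be a cubical map to a connected NPC cube complex. Then $f\gamma$ lifts to a closed loop in $\widetilde Y$. For each hyperplane $\hyp$ and colour $\tau$, an even number of the edges of $\gamma$ of colour $\tau$ cross $\hyp$ in this lift.
\end{lemma}

\begin{proof}
Lift $f$ to $\tilde f\colon\widetilde Z\to\widetilde Y$. Given $\hyp$ and $\tau$, mark the edges of $\widetilde Z$ of colour $\tau$ whose images cross $\hyp$. Opposite sides of a square are both marked or both unmarked. Since $\widetilde Z$ is simply connected, the parity $\varepsilon_{\hyp,\tau}(v,v')$ of the number of marked edges on a path from $v$ to $v'$ does not depend on the path.

Let $D_\tau(v,v')$ be the least number of edges of colour $\tau$ on such a path. If $\hyp$ separates $\tilde f v$ from $\tilde f v'$, then $\varepsilon_{\hyp,\tau}(v,v')=1$ for some $\tau$. A fixed path realising $D_\tau(v,v')$ then has an edge of colour $\tau$ whose image crosses $\hyp$. Each edge accounts for at most one hyperplane, so (F2) gives
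\[
\operatorname{dist}(\tilde f v,\tilde f v')\le\sum_\tau D_\tau(v,v').
\]

Lift $\gamma$ to a path from $v$ to $\theta v$, where $\theta$ is a deck transformation. By evasiveness, for each $\tau$ there is a vertex $v_\tau$ with $D_\tau(v_\tau,\theta v_\tau)=0$. Hence $D_\tau(v,\theta^r v)\le2D_\tau(v,v_\tau)$ for all $r\in\mathbb Z$. There are finitely many colours, so $f_*(\theta)$ has a bounded orbit, and it is trivial by (F1).

Thus $\tilde f\theta=\tilde f$. So the lift is closed, and $\theta$ preserves marked edges. Writing $\varepsilon=\varepsilon_{\hyp,\tau}$, we obtain
\[
\varepsilon(v,\theta v)=\varepsilon(v,v_\tau)+\varepsilon(v_\tau,\theta v_\tau)+\varepsilon(\theta v_\tau,\theta v)=0 \pmod 2. \qedhere
\]
\end{proof}

Let $Q$ be a $2\times2$ block with cells $c,x,z,y$ in cyclic order. Write $xy$ for the state with agents at $x$ and $y$, and so on; any other agents, the \emph{bystanders}, stand still elsewhere. A \emph{twirl} on $Q$ is the loop
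\[
xy\to cy\to cz\to cx\to xy.
\]
The complex of two agents in $Q$ consists of two squares joined at a pair of opposite vertices, and the twirl generates its fundamental group. So, up to homotopy and reversal, the twirl does not depend on how the cells are named.

\begin{lemma}\label{lem:collapse}
A cubical map from $\Sm$ to an NPC cube complex collapses all four edges of an evasive twirl.
\end{lemma}

\begin{proof}
The first two edges have one colour and the last two have another. Each of these pairs consists of adjacent sides of a square. If one edge of a pair is not collapsed, then by Lemma~\ref{lem:evasive} both cross the same hyperplane. This contradicts (F2).
\end{proof}

Let $T$ consist of a cell $c$ and three of its neighbours $x,y,u$. The complex of two agents in $T$ is a hexagon, which we call the \emph{shuffle} on $T$:
\[
xy\to cy\to uy\to uc\to ux\to cx\to xy.
\]
The next lemma is the lasso relation of \cite{HKRS}, with the one-particle cycle filled by a dance. Below, homotopies of loops are free, and we ignore orientations.

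\begin{lemma}\label{lem:lasso}
If there are no bystanders in $Q\cup T$, the shuffle on $T$ is homotopic to the twirl on $Q$.
\end{lemma}

\begin{proof}
The dance on $Q$ replaces $uy\to uc\to ux$ by $uy\to uz\to ux$. These two Moves commute with the Move between $c$ and $u$. So $cy\to uy\to uz\to ux\to cx$ is homotopic to $cy\to cz\to cx$.
\end{proof}

\begin{proof}[Proof of the second statement of Theorem~\ref{thm:house}]
Name the cells of the house as in \eqref{eq:house}. Since $k\ge5$, we can place $n-2$ bystanders outside it. By Lemma~\ref{lem:collapse}, it suffices to show that the twirl on $Q=\{c,x,z,y\}$ is evasive. It uses one horizontal and one vertical colour.

Applying Lemma~\ref{lem:lasso} twice with $T=\{c,x,y,u\}$, it is homotopic to the twirl on $Q'=\{c,u,z',y\}$. That loop avoids the horizontal colour.

The shuffle $xu\to cu\to wu\to wc\to wx\to cx\to xu$ avoids the vertical colour. While one agent is at $w$, the dances on $Q$ and $Q'$ let the other travel by $u,z',y,z,x$ instead of $u,c,x$. These Moves commute with the Move between $c$ and $w$, so the shuffle is homotopic to
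\[
xu\to cu\to cz'\to cy\to cz\to cx\to xu.
\]
Commuting the first Move past the next two gives
\[
xu\to xz'\to xy\to cy\to cz\to cx\to xu.
\]
Finally, the dance on $Q'$ replaces $cx\to xu\to xz'\to xy$ by $cx\to xy$. This leaves the twirl on $Q$.
\end{proof}

\begin{lemma}\label{lem:block}
A twirl is evasive if it lies in a $3\times3$ or $2\times2\times2$ block $B$ containing at least three floor cells.
\end{lemma}

\begin{proof}
Let $\tau$ be a colour of the twirl on $Q$. Name the cells so that the Move between $y$ and $z$ has colour $\tau$, and so that $y$ is the centre if $B$ is $3\times3$. There is a second $2\times2$ block $Q'=\{c,u,z',y\}$ in $B$, where $u$ is adjacent to $c$, and no Move within $Q'$ has colour $\tau$. Put $T=\{c,x,y,u\}$. For both kinds of block, $B\setminus Q$ and $B\setminus T$ are connected.

Moving a bystander outside the cells used by a loop changes the loop by a homotopy. There is a floor cell in $B\setminus Q$, so we may move bystanders within $B\setminus Q$ until $u$ is floor. By Lemma~\ref{lem:lasso}, the twirl is homotopic to the shuffle on $T$, with $z$ floor. Now move bystanders within $B\setminus T$ until $z'$ is floor. By Lemma~\ref{lem:lasso} again, the shuffle is homotopic to a twirl on $Q'$, which avoids $\tau$.
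\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Fix a domino $e$. Since $R\setminus e$ is connected, all edges of $\Sm$ given by the Move on $e$ are parallel. Choose $e\subset Q\subset B\subseteq R$, where $Q$ is a $2\times2$ block and $B$ is a $3\times3$ or $2\times2\times2$ block. As $n\ge2$ and $k\ge3$, there is a twirl on $Q$ with at least three floor cells in $B$. It uses the Move on $e$, and it is collapsed by Lemmas~\ref{lem:block} and~\ref{lem:collapse}. So every edge of $\Sm$ is collapsed. Since $\Sm$ is connected, the map is constant.
\end{proof}

\subsection{Constructing repairs}\label{app:build}

We prove the first statement of Theorem~\ref{thm:house}. Let $R\subset\mathbb Z^2$ contain no house. The idea is to let agents slide through one another along certain tracks while remembering their order.

\paragraph{Ladders and tracks.}
If two squares of $K$ share an edge, both ends of that edge have degree $3$, since a fourth neighbour would complete a house. In particular, no square shares two adjacent sides with other squares. So the squares fall into edge-disjoint straight strips $[0,l]\times[0,1]$, which we call \emph{ladders}. The sides $[0,l]\times\{0\}$ and $[0,l]\times\{1\}$ are the \emph{rails}, chosen arbitrarily when $l=1$, and the other edges are \emph{rungs}. An edge lying in no square counts as a ladder with $l=0$, whose rails are single vertices.

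An interior vertex of a rail lies in no other ladder. A ladder with $l\ge1$ uses two edges at each of its four extreme vertices, and one of these is a rail edge. Hence each vertex of $K$ lies on at most two rail edges.

Each ladder collapses onto its rails and one rung, so $K$ collapses to a graph. Thus the deck group $F$ of the universal cover $\widetilde K$ is free, and in $\widetilde K$ the rails together with one rung from each ladder form a tree. A \emph{track} is a component of the graph formed by all vertices and rail edges of $\widetilde K$. Each track is a finite path or a line, and each ladder of $\widetilde K$ joins two different tracks. Ladders and finite tracks have trivial stabilisers in $F$, and the stabiliser of an infinite track acts on it by translations.

We can therefore make the following choices $F$--equivariantly.
\begin{itemize}
\item Extend each track to an abstract oriented simplicial line.
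\item For each ladder, choose a simplicial isomorphism between the lines of its two tracks which matches the two ends of each rung. The \emph{line of the ladder} is either of these lines, identified in this way.
\item Order the ladders meeting each track by the midpoints of their rails, breaking ties arbitrarily.
\end{itemize}

\paragraph{The complex.}
Let $G$ be a free $F$--set with $n$ orbits, whose elements we call \emph{ghosts}. A \emph{layout} is an $F$--equivariant choice of the following data:
\begin{itemize}
\item for each ghost, a \emph{location}, which is a track or a ladder, and a \emph{position}, which is a vertex or edge of the line of that location;
\item for each track $t$, a linear order $<_t$ on the ghosts located at $t$ or at a ladder meeting $t$.
\end{itemize}
The orders need not agree with the positions. We require only that:
\begin{itemize}
\item[(L1)] ghosts at different ladders meeting $t$ are ordered by $<_t$ as those ladders are;
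\item[(L2)] for two ghosts at one ladder joining $t$ and $t'$, the orders $<_t$ and $<_{t'}$ agree if the isomorphism of the ladder preserves orientation, and disagree otherwise.
\end{itemize}

Regard a layout as a cube, with one dimension for each orbit whose position is an edge and one for each orbit located at a ladder. Its facets arise in two ways, each applied to a whole orbit. We may replace an edge position by one of its endpoints. Or we may move a ghost from a ladder to one of its two tracks, deleting it from the order on the other. This defines a cube complex $\widehat Y$ of dimension at most $2n$.

\paragraph{The links are flag.}
Let $v$ be a vertex of $\widehat Y$. An edge at $v$ is either a \emph{slide}, which changes the position of one orbit, or a \emph{hop}, which takes one orbit across ladders. A set of edges at $v$ is the corner of a cube exactly when no orbit slides twice, no orbit hops twice, and the orders given by the hops extend to a common layout. The first two conditions concern pairs of edges. We show that the third does too, and that the extension is unique.

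Consider hops of distinct orbits, and fix a track $t$. The ghosts to be ordered by $<_t$ are the \emph{residents}, located at $t$ in $v$, and the \emph{newcomers}, which are hopping towards $t$. Every comparison is forced:
\begin{itemize}
\item two residents are compared by $v$;
\item a resident and a newcomer are compared by the newcomer's hop;
\item two newcomers at different ladders are compared by (L1);
\item two newcomers at one ladder are residents of its other track, so they are compared by $v$ and (L2).
\end{itemize}
So there is at most one extension.

These comparisons linearly order the newcomers. They also linearly order the residents together with any one newcomer. So if they fail to be a linear order, there is a cyclically ordered triple consisting of two newcomers and a resident. Its comparisons depend on at most two hops. A violation of (L1) or (L2) involves two ghosts, so it also depends on at most two hops.

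Hence pairwise compatible edges at $v$ form the corner of exactly one cube. The link of $v$ is a flag simplicial complex, and $\widehat Y$ is NPC.

\paragraph{Forgetting names.}
The group $W$ of $F$--equivariant permutations of $G$ acts on $\widehat Y$. Since $F$ acts freely on pairs (location, position), at most $n$ ghosts in a layout share any such pair. An element of $W$ fixing the layout permutes each of these finite sets while preserving a linear order on it, so it is the identity. Thus $W$ acts freely on the set of cubes. The quotient $Y=\widehat Y/W$ has the same links as $\widehat Y$, so it is NPC.

\paragraph{The embedding.}
A cube of $\Sm$ is a set of $n$ pairwise disjoint vertices, edges, and squares of $K$. Their lifts to $\widetilde K$ form a free $F$--set with $n$ orbits, which we identify with $G$. This identification is unique up to $W$.

Locate each vertex or rail edge at its track, and each rung or square at its ladder. Take its position to be its intersection with a track that it meets. The lifts meeting a track $t$ are disjoint, so we may order them along $t$. Condition (L1) holds because the rails of different ladders on $t$ meet at most in a common endpoint. Condition (L2) holds because the isomorphism of a ladder matches the ends of its rungs.

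This assignment preserves dimensions and faces. It is injective on cubes, since a location and a position determine the lift. So it embeds $\Sm$ as a subcomplex of $Y$. \qed

\subsection{Proof of Theorem \ref{thm:hull}}\label{app:hull}

Take the room to have $p$ columns and $q$ rows. We use one known result: for $p\ge n$ and $q\ge3$, the natural map from $\pi_1(\Sm)$ to the braid group $B_n$ is an isomorphism. This combines \cite[Theorem 3.5]{ABKMS} with the results of \cite{AKM} on strips; see \cite[Section 1]{AGK}. It follows that $X$ is connected and that $\pi_1(X)$ is the pure braid group, which is the normal closure in $B_n$ of the square of a half twist.

Let $f\colon X\to Y$ be a cubical map, with $Y$ connected and NPC.

\paragraph{Lifting.}
Let $\gamma$ be a twirl in the top left corner, with the bystanders in the top row. It represents a half twist, and it is evasive by Lemma~\ref{lem:block}. The lifts of $\gamma^2$ to $X$ are therefore evasive loops, and they normally generate $\pi_1(X)$. By Lemma~\ref{lem:evasive}, $f$ lifts to $\widetilde Y$. Any extension of $f$ to the simply connected complex $K^n$ lifts as well. So we may assume $Y=\widetilde Y$.

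\paragraph{Parallel classes.}
We claim that, for each agent $a$ and colour $\tau$, the edges of $X$ in which $a$ makes a Move of colour $\tau$ are all parallel. The complement of the domino used by $a$ is connected and contains at least two floor cells. So we can move the other agents aside, and shift the domino sideways by a dance.

In this way, bring a horizontal domino to the bottom row, or a vertical domino to the first column. Then bring the other agents to the last $n-1$ cells of the top row. Any two neighbours among them can be exchanged within the top two rows without meeting the domino, so they can be put in any order. This proves the claim.

Each class $(a,\tau)$ changes one of the $2n$ coordinates of $K^n$. Two classes changing different coordinates appear as adjacent sides of some square of $X$. For one agent, use a dance. For two agents, use disjoint dominoes, which exist because $p,q\ge3$.

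This has two consequences. First, any two coordinates take any prescribed pair of values at some vertex of $X$. Second, by (F2), all classes whose images cross a given hyperplane $\hyp$ of $Y$ change the same coordinate. So, for vertices $v$ of $X$, the side of $\hyp$ containing $f(v)$ is a function of one coordinate of $v$. This function is constant for all but finitely many $\hyp$.

\paragraph{Extending.}
Apply these functions to an arbitrary vertex $v$ of $K^n$. This chooses a half-space for each hyperplane. Any two of these half-spaces meet, since both contain the image of a vertex of $X$ agreeing with $v$ in the relevant coordinates. By (F3), they determine a vertex $\hat f(v)$.

The directions of a cube of $K^n$ change different coordinates. Each direction switches the side of at most one hyperplane, and different directions never switch the same one. By (F3), $\hat f$ extends over the cube, giving a cubical extension of $f$. It is unique, because every edge of $K^n$ is parallel to an edge of $X$, and this determines which hyperplane, if any, its image crosses.

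Finally, suppose that $f$ is injective, and let $v,v'$ be vertices of $K^n$ differing in some coordinate. Choose two vertices of $X$ which differ only in that coordinate and take the same two values there. A hyperplane separating their images also separates $\hat f(v)$ from $\hat f(v')$. So $\hat f$ is injective on vertices, and hence embeds $K^n$ as a subcomplex. \qed

\end{document}
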